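# Platooning of Connected Vehicles with Few Overlapping Links: Sharp Eigenvalue Limits and Nested Mini-Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract—** The robustness of a platoon with an undirected, unweighted topology is governed by the minimum eigenvalue $\lambda_{\min}$ of its pinned Laplacian. This paper asks how large $\lambda_{\min}$ can be when at most $m$ links may pass over any inter-vehicle gap. For $N$ followers, of which at most $\Omega\le\min\{m,N\}$ are pinned to the leader, we determine the optimal value of $\lambda_{\min}^{-1/2}$ with an additive error below 2. A hierarchy of nested mini-platoons is optimal to this accuracy. For fixed $m$ and $N\to\infty$, the largest $\lambda_{\min}$ is asymptotic to $(C_m/N)^{2^m/(2^m-1)}$, with an explicit constant $C_m$ that does not depend on $\Omega$. The order $1/N$ is first reached at $m=\log_2\log_2N+\mathcal O(1)$. If instead the total link length is at most $\beta N$, with $\beta\ge1$ fixed, the optimal exponent is a staircase function of $\beta$. For fixed identical feedback gains satisfying an explicit stability condition, these results give the asymptotically smallest $\mathcal H_\infty$ disturbance gain.

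**Index Terms—** Connected vehicles, platoon control, topology design, grounded Laplacian, cutwidth.

## I. Introduction

The vehicles of a platoon keep their formation by exchanging information, and the pattern of exchange limits how well they reject disturbances. Zheng, Li, Li and Ren [1] showed that, for undirected topologies, both the robustness measure $\gamma$ and the coupling strength of a distributed $\mathcal H_\infty$ controller depend on the minimum eigenvalue $\lambda_{\min}$ of the pinned Laplacian. They proved that $\lambda_{\min}\le\Omega/N$ when $\Omega$ of the $N$ followers are pinned to the leader, and proposed to maximize $\lambda_{\min}$ under limited communication resources.

If the resource is the number of links, the answer in [1] is a star centered at the leader. Its authors observed that so many long transmissions are impractical and suggested mini-platoons as a compromise. They left an exact formulation and its solution open. The difficulty is that counting links ignores the road on which the vehicles drive. We therefore ask: *if a link occupies the road between its endpoints, and each stretch of road carries only $m$ links, which topology is best?*

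Earlier work on this eigenvalue constrains degrees, link counts or communication ranges. Hao and Barooah [2] expressed the disturbance gain of double-integrator formations through $\lambda_{\min}$, and Pirani *et al.* [3] analyzed nearest-neighbor platoons with several reference vehicles. Menon and Baras [4] used expanders to improve the stability margin from order $N^{-2}$ to order $N^{-1}$, and Pirani and Sundaram [5] obtained tight eigenvalue estimates for random graphs. An expander, however, places a number of links proportional to $N$ over the middle of the platoon. For algebraic connectivity under degree or edge budgets, see [6], [7].

The closest work on our constraint concerns hop counts. Gerstel, Wool and Zaks [8] and Dinitz, Feighelstein and Zaks [9] found optimal tradeoffs between load and hop count for virtual paths on a chain. Dinitz, Elkin and Solomon [10] did the same, up to constant factors, for total length. The recursive non-crossing layout used below comes from this literature. Those results do not determine $\lambda_{\min}$: a breadth-first tree preserves all hop counts from the leader, whereas $\lambda_{\min}$ benefits from cycles and depends on how many vehicles each link serves. To our knowledge, the eigenvalue problem has not been studied under either budget.

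The contributions of this paper, all for undirected and unweighted topologies, are:

1. We compare every topology of load at most $m$, including those with cycles and crossing links, with a single infinite tree. A finite part of that tree, a hierarchy of mini-platoons, minimizes $\lambda_{\min}^{-1/2}$ to within an additive 2 (Theorems 1 and 2).
2. We derive the scaling of the optimum for $m=o(N)$. One, two and three links per gap give the orders $N^{-2}$, $N^{-4/3}$ and $N^{-8/7}$, with sharp constants. The number of pinned followers is asymptotically irrelevant when $m-\log_2\log_2N\to-\infty$. When this difference tends to $+\infty$, the bound $\Omega/N$ of [1] is asymptotically attained for each fixed $\Omega$ (Theorem 3).
3. We find the sharp asymptotics under a total length budget $\beta N$ with fixed $\beta\ge 1$ (Theorem 4). For both budgets we obtain the smallest $\gamma$-gain when the feedback gains are fixed, identical and satisfy the stability condition of Lemma 1 (Corollary 1).

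Section II states the problem. Section III proves the comparison theorem and constructs the topology, and Section IV derives the scaling trends. Section V gives a numerical example, and Section VI concludes.

*Notations:* We write $a\sim b$ if $a/b\to1$, and $(a)_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$. A vector $y$ indexed by the followers is always extended to the leader by $y_0=0$.

## II. Problem Statement

### A. Closed-loop Platoon Dynamics

We use the model of [1]. The vehicles are numbered $0,1,\dots,N$ in their order on the road, and vehicle $0$ is the leader. A *topology* is a connected simple graph on these vehicles. The links at the leader are called *pins*. Let $\mathcal L$ be the Laplacian of the links among followers and $\mathcal P$ the diagonal pinning matrix. Then

$$
\mathcal E(y):=y^{\mathsf T}(\mathcal L+\mathcal P)y=\sum_{\text{links }\{i,j\}}(y_i-y_j)^2,\qquad 
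\lambda_{\min}=\min_{y\ne0}\frac{\mathcal E(y)}{\|y\|^2}. \tag{1}
$$

Each follower obeys $\tau\dot a_i+a_i=u_i+w_i$, where $a_i$ is its acceleration, $w_i$ is a disturbance and $\tau>0$. The input $u_i$ feeds back the relative position, velocity and acceleration errors on each link, with gains $k_p,k_v,k_a$ that include the coupling strength. The transfer matrix from disturbances to position errors is

$$
G(s)=\big[(\tau s^3+s^2)I+(k_p+k_vs+k_as^2)(\mathcal L+\mathcal P)\big]^{-1},
$$

and the robustness measure is $\gamma=\|G\|_{\mathcal H_\infty}$.

### B. Model of Communication Resources

**Definition 1.** A link $\{i,j\}$ with $i<j$ has *length* $j-i$ and passes over the $j-i$ gaps between vehicles $i$ and $j$. The *load* of a gap is the number of links passing over it. The load of a topology is the largest load of a gap.

By greedy coloring of intervals, the load is at most $m$ exactly when the links can be assigned to $m$ *channels* so that links on the same channel share no gap. This is an idealized point-to-point model. It ignores broadcasting and interference beyond the ends of a link.

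The bidirectional topology has load 1, and the star has load $N$. Every pin passes over the first gap, so load $m$ allows at most $m$ pins. For $1\le\Omega\le\min\{m,N\}$, our objective is

$$
\Lambda(N,m,\Omega)=\max\{\lambda_{\min}:\ \text{load at most } m,\ \text{at most }\Omega\text{ pins}\}. \tag{2}
$$

### C. Relation to the $\gamma$-gain

The next lemma justifies this objective. It adapts the double-integrator calculation of [2] to the present model.

**Lemma 1.** Fix $k_p>0$, $k_v>\tau k_p$ and $k_a\ge0$. Every topology gives a stable platoon. Uniformly over topologies, as $\lambda_{\min}\to0$,

$$
\gamma\sim K\lambda_{\min}^{-3/2},\qquad K=\frac1{\sqrt{k_p}\,(k_v-\tau k_p)}.
$$

*Proof:* Let $D_\lambda(s)=\tau s^3+(1+\lambda k_a)s^2+\lambda k_vs+\lambda k_p$. By the Routh–Hurwitz criterion, $D_\lambda$ is stable for all $\lambda>0$. Diagonalizing $\mathcal L+\mathcal P$ as in [1] shows that $1/\gamma$ is the minimum of $|D_\lambda(\mathrm j\omega)|$ over its eigenvalues $\lambda$ and over $\omega\ge0$.

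Put $\omega_\lambda^2=\lambda k_p/(1+\lambda k_a)$ and fix a small $\delta>0$. Using the real part when $|\omega^2/\omega_\lambda^2-1|\ge\delta$, and the imaginary part otherwise, we get

$$
|D_\lambda(\mathrm j\omega)|\ge\min\Big\{\delta\lambda k_p,\ \sqrt{1-\delta}\;\omega_\lambda\lambda\big(k_v-(1+\delta)\tau k_p\big)\Big\}.
$$

Both terms increase with $\lambda$, and the second is the smaller one for small $\lambda$. On the other hand, $|D_\lambda(\mathrm j\omega_\lambda)|\sim\lambda^{3/2}/K$ as $\lambda\to0$. Evaluate both bounds at $\lambda_{\min}$, and let $\lambda_{\min}\to0$ and then $\delta\to0$. ∎

## III. Topology Design under a Load Constraint

By (1), for $T>0$ we have $T\lambda_{\min}\ge1$ if and only if

$$
T\mathcal E(y)+\sum_{i=1}^N(1-y_i^2)\ge N\quad\text{for all }y. \tag{3}
$$

We call the left side the *cost* of $y$. A vector of small cost limits the number of followers that a topology can support. We first describe the least cost on a model tree, and then show that every admissible topology has a vector costing no more.

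### A. The Model Tree and Its Cost Functions

In the model tree every follower has a *rank* $k\ge1$. A follower of rank $k$ has $k-1$ *inner* children, of ranks $1,\dots,k-1$, and $k$ *outer* children, of ranks $1,\dots,k$. The leader has $\Omega$ children, of ranks $m-\Omega+1,\dots,m$. Thus a branch of rank 1 is a bidirectional string. A branch of rank $k$ is a string whose members each lead mini-platoons of every lower rank on both sides.

Fix $T>0$. The cost $f_k(r)$ of a branch of rank $k$, attached to a parent with value $r\in[0,1]$, is described by

$$
f_k(r)=\min_{0\le s\le1}\big[T(s-r)^2+F_k(s)\big],\qquad k\ge1, \tag{4}
$$

where $f_0=g_0=0$ and

$$
g_k=f_1+\dots+f_k,\qquad W_k(s)=1-s^2+2g_{k-1}(s),\qquad F_k=W_k+f_k .
$$

To define the $f_k$ precisely, start from $f_k(r)=T(1-r)^2$ and iterate the right side of (4) simultaneously for all $k\ge1$.

**Lemma 2.** For each $k$ the iterates converge uniformly, and the limits solve (4). Moreover:

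1. $f_k$ is continuous and nonincreasing, and $f_{k-1}(r)\le f_k(r)\le T(1-r)^2$.
2. Every minimizer in (4) satisfies $s\ge r$, with strict inequality if $r<1$.
3. $f_k(0)$ is concave and nondecreasing in $T$.

*Proof:* The iteration preserves order, and the choice $s=1$ shows that its first step does not increase any function. The iterates therefore decrease. They are nonnegative and $2T$-Lipschitz, so they converge uniformly to a solution of (4).

The iteration also preserves monotonicity in $r$: if $r<r'$ and $s$ is optimal for $r$, use $\max\{s,r'\}$ for $r'$. For $k\ge2$,

$$
F_k-F_{k-1}=f_k+f_{k-1}\ge0, \tag{5}
$$

which gives $f_k\ge f_{k-1}$.

In (4), any $s<r$ is worse than $s=r$. If $r<1$, the choice $s=r$ gives $f_k(r)+W_k(r)>f_k(r)$, so it is not optimal either. Finally, sums and minima preserve concavity and monotonicity in $T$. ∎

**Lemma 3.** Let $T\ge1$, $\varepsilon_k=T^{-2^{-k}}$ and $I_k(r)=2\int_r^1\sqrt{TW_k(s)}\,ds$. For $k\ge1$,

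$$
I_k-W_k\le f_k\le I_k, \tag{6}
$$

$$
\tfrac12T\varepsilon_k(1-r)^2\le f_k(r)\le9T\varepsilon_k. \tag{7}
$$

If $T\ge2$, $L=\log_2\log_2T$ and $k>L+1$, then also

$$
f_k(0)\ge T\Big(1-\frac2{k-L-1}\Big). \tag{8}
$$

*Proof:* For (6) we use a discrete form of the Modica–Mortola argument [11]. Let $r$ be the largest maximizer of $f_k-I_k$. If $r<1$, choose $s\in(r,1)$ with $T(s-r)^2=W_k(s)$. Since $W_k$ is nonincreasing,

$$
f_k(r)-f_k(s)\le2(s-r)\sqrt{TW_k(s)}\le I_k(r)-I_k(s),
$$

contradicting the choice of $r$. Hence $r=1$, where $f_k-I_k$ vanishes.

Next let $r$ be the largest minimizer of $F_k-I_k$. If $r<1$, let $s>r$ be optimal in (4). Then

$$
F_k(r)-F_k(s)=T(s-r)^2+W_k(r)\ge2(s-r)\sqrt{TW_k(r)}\ge I_k(r)-I_k(s),
$$

again a contradiction. Hence $F_k\ge I_k$, and (6) follows.

We prove the upper bound in (7) by induction, using $\varepsilon_{k-1}=\varepsilon_k^2$ and $T\varepsilon_0=1$. If $\varepsilon_k\ge1/9$, it follows from $f_k\le T$. Otherwise

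$$
W_k(0)\le18T\sum_{j=0}^{k-1}\varepsilon_j\le\frac{18T\varepsilon_k^2}{1-\varepsilon_k^2}\le19T\varepsilon_k^2,
$$

and (6) gives $f_k\le2\sqrt{19}\,T\varepsilon_k<9T\varepsilon_k$.

For the lower bounds, define $\alpha_k\in(0,1)$ recursively by

$$
\frac{\alpha_k^2}{1-\alpha_k}=b_k:=\frac1T+2\sum_{j=1}^{k-1}\alpha_j .
$$

We have $1-s^2\ge(1-s)^2$ on $[0,1]$, and

$$
\min_s\big[(s-r)^2+(b_k+\alpha_k)(1-s)^2\big]=\alpha_k(1-r)^2 .
$$

So the inequalities $f_k(r)\ge T\alpha_k(1-r)^2$, which hold initially, are preserved by the iteration.

If $b_k\ge\varepsilon_k^2$, then $\alpha_k\ge\varepsilon_k/2$, and hence $b_{k+1}\ge\varepsilon_{k+1}^2$. Since $b_1=\varepsilon_1^2$, this proves (7). Finally, $\varepsilon_j\ge1/2$ for $j\ge L$, so $b_k\ge\sum_{j=0}^{k-1}\varepsilon_j\ge(k-L-1)/2$. Together with $1-\alpha_k\le1/b_k$, this gives (8). ∎

We also need the cost of a branch whose first value is required to be at least $t$. For $0\le a\le t\le1$, put

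$$
\pi_k(a,t)=\min_{t\le s\le1}\big[T(s-a)^2+F_k(s)\big],\qquad \sigma_k(a,t)=\pi_k(a,t)-f_k(t).
$$

**Lemma 4.** We have $\sigma_k(t,t)=0$ and $\sigma_k(a,t)\ge T(t-a)^2$. Moreover, $\sigma_k(a,t)$ is nondecreasing in $k\ge1$.

*Proof:* The first claim follows from Lemma 2(2). The second follows from $(s-a)^2\ge(t-a)^2+(s-t)^2$ for $s\ge t$. For the third we must show, for $k\ge2$, that

$$
\pi_{k-1}(a,t)+\pi_k(t,t)\le\pi_k(a,t)+\pi_{k-1}(t,t).
$$

Let $s$ and $s'$ be optimal for the first and second terms on the right. Use $\min\{s,s'\}$ and $\max\{s,s'\}$ in the first and second terms on the left. If $s\le s'$, the right side exceeds the resulting expression by $(F_k-F_{k-1})(s)-(F_k-F_{k-1})(s')$. This is nonnegative by (5) and Lemma 2(1). If $s>s'$, the excess is $2T(s-s')(t-a)\ge0$. ∎

### B. A Limit for Arbitrary Topologies

Define

$$
M_{m,\Omega}(T)=\sum_{k=m-\Omega+1}^{m}f_k(0). \tag{9}
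$$

Our first theorem allows parallel links, which will be needed in Section IV.

**Theorem 1.** Consider a connected multigraph on $\{0,\dots,N\}$ with load at most $m$ and at most $\Omega\le m$ pins. If $T\lambda_{\min}\ge1$, then $N\le M_{m,\Omega}(T)$.

*Proof:* By (3), it suffices to find a vector of cost at most $M_{m,\Omega}(T)$. We assign its entries in nondecreasing order, in the manner of Dijkstra's algorithm, and control the cost by a potential.

*The state.* We maintain a level $t\in[0,1]$, a set $S\ni0$ of vehicles with assigned values $y_u\le t$, and an ordered list of *revealed* links. At the start of each round, the revealed links are exactly those with an endpoint in $S$. A revealed link $\ell$ is *open* if only one endpoint lies in $S$. We write $a_\ell$ for the value at that endpoint.

The *sites* are the points $\frac12,1,\frac32,\dots,N,N+\frac12$. Put $\kappa(z)=0$ if $z\in S$. At every other site put

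$$
\kappa(z)=m-\#\{\text{revealed links }\{i,j\}\text{ with } i<z<j\}.
$$

The load constraint gives $\kappa\ge0$.

A follower $v\notin S$ is reached by exactly $\kappa(v)-\kappa(v\pm\frac12)$ open links from the side of $v\pm\frac12$. In the order in which they were revealed, give these links the ranks

$$
\kappa(v),\ \kappa(v)-1,\ \dots,\ \kappa(v\pm\tfrac12)+1 .
$$

The rank $k(\ell)$ of an open link is recomputed whenever the state changes.

*The potential.* Let $A$ be the sum of $T(y_i-y_j)^2$ over links inside $S$, plus the sum of $1-y_u^2$ over followers in $S$. Let $V$ be the total variation of the sequence $g_{\kappa(z)}(t)$ along the sites. Define

$$
\Phi=A+V+\sum_{\ell\text{ open}}\sigma_{k(\ell)}(a_\ell,t). \tag{10}
$$

Each term of $V$ compares a follower $v$ with a site $v\pm\frac12$. If $v\notin S$, the term is the sum of $f_{k(\ell)}(t)$ over the open links reaching $v$ from that side. Therefore

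$$
\Phi=A+\sum_{\ell\text{ open}}\pi_{k(\ell)}(a_\ell,t)+\sum_{u\in S\setminus\{0\}}\big[g_{\kappa(u-1/2)}(t)+g_{\kappa(u+1/2)}(t)\big]. \tag{11}
$$

Initially $S=\{0\}$, $t=0$, and the pins are revealed. Then $\kappa$ is nondecreasing, starts at a value at least $m-\Omega$, and ends at $m$. All the $\sigma$ terms vanish, so $\Phi\le M_{m,\Omega}(T)$.

As long as some follower lies outside $S$, there is an open link, and we perform a round of three steps. We show that none of them increases $\Phi$.

*Step 1: raise the level.* For each open link choose a minimizer $s_\ell\ge t$ in $\pi_{k(\ell)}(a_\ell,t)$. Let $\ell^*$ have the smallest minimizer, and raise $t$ to $s_{\ell^*}$. Every $s_\ell$ remains feasible, so the $\pi$ terms in (11) are unchanged. The last sum in (11) does not increase, since each $g_k$ is nonincreasing.

*Step 2: assign one value.* Let $v\notin S$ be the endpoint of $\ell^*$. Write $j=k(\ell^*)$, $k=\kappa(v)$ and $k_\pm=\kappa(v\pm\frac12)$. Then $k\ge\max\{k_-,k_+\}$ and $j-1\ge\min\{k_-,k_+\}$.

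Add $v$ to $S$ with $y_v=t$. This changes $\kappa(v)$ to $0$ and closes the open links at $v$. All other ranks stay the same. With all functions evaluated at $t$, the change of $V$ is

$$
(g_{k_-}+g_{k_+})-(2g_k-g_{k_-}-g_{k_+})=2(g_{k_-}+g_{k_+}-g_k)\le2g_{j-1}.
$$

The quantity $A$ increases by $1-t^2+\sum T(t-a_\ell)^2$, where the sum is over the links just closed.

By Lemma 4, closing such a link removes at least $T(t-a_\ell)^2$ from the last sum in (10). For $\ell^*$ the minimizer is $t$ itself, so the amount removed is exactly

$$
T(t-a_{\ell^*})^2+1-t^2+2g_{j-1}(t).
$$

These removals cover the increases of both $A$ and $V$.

*Step 3: reveal the remaining links at $v$, one at a time.* Such a link joins $v$ to a follower $v'\notin S$. Revealing it replaces $\kappa$ by $(\kappa-1)_+$ at the sites strictly between $v$ and $v'$. Its own $\sigma$ term is zero. The ranks of the older open links can only fall, so their terms do not increase, by Lemma 4.

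It remains to check $V$. Read the sequence $g_{\kappa(z)}(t)$ from $v$ in the direction of $v'$, up to the last site in that direction. Its first and last entries are unchanged. Its variation equals the last entry minus the first, plus twice the sum of its downward jumps. It therefore suffices to show that no downward jump grows. There are three kinds of affected steps.

- The step out of $v$ starts at $g_0=0$, so it is never downward.
- Suppose both sites of a step lie strictly between $v$ and $v'$, with old $\kappa$-values $p$ and then $q$. If $p\le q$, there is no downward jump afterwards. If $p>q$, the jump shrinks by $f_p(t)-f_q(t)\ge0$.
- In the step into $v'$, only the earlier entry changes, and it does not increase.

Hence $V$ does not increase.

After $N$ rounds, $A$ is the cost of $y$ and no link is open. Thus $A\le\Phi\le M_{m,\Omega}(T)$. ∎

**Remark 1.** Comparison with an infinite tree is familiar for graphs of bounded degree [12], where the test vector depends only on graph distance. Under a load constraint, crossing links can exchange their roles in the hierarchy. This is why the proof lets ranks change, and Lemma 4 ensures that the changes never raise the potential.

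### C. Construction of Nested Mini-Platoons

We now place the model tree on the road, using a non-crossing layout of the kind studied in [8], [9].

**Lemma 5.** Every finite subtree of the model tree that contains the leader can be laid out with the leader first and with load at most $m$. The load remains at most $m$ when all missing links between consecutive followers are added.

*Proof:* Give each branch a block of consecutive positions, as follows. Put the branches of the inner children of a follower $v$ on the side of $v$ facing its parent, and those of its outer children on the other side. On each side, ranks increase with the distance from $v$. Arrange the branches of the leader behind it in the same way.

If $v$ has rank $k$, assign the link from $v$ to its parent to channel $k$. Each endpoint of a channel-$k$ link is then the leader or has rank at least $k$. A vehicle strictly between $v$ and its parent belongs to an inner branch of $v$ or to the branch of a sibling of lower rank. It therefore has rank below $k$.

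If two distinct links shared a gap, one would have an endpoint strictly inside the other. So links on the same channel share no gap. Links on channel 1 join consecutive vehicles, and the missing links of this kind can be added to that channel. ∎

By Lemmas 2 and 3, $M_{m,\Omega}$ is concave, nondecreasing and unbounded on $(0,\infty)$. It is thus continuous and strictly increasing. Since $M_{m,\Omega}(T)\le\Omega T$, the equation

$$
M_{m,\Omega}(T_*)=N \tag{12}
$$

has a unique solution, and $T_*\ge N/\Omega$. This leads to the main result.

**Theorem 2.** For all $N$ and $m$, and all $1\le\Omega\le\min\{m,N\}$,

$$
\sqrt{T_*}\le\Lambda(N,m,\Omega)^{-1/2}\le1+\sqrt{T_*+2}<\sqrt{T_*}+2. \tag{13}
$$

Some subtree of the model tree with exactly $N$ followers satisfies $\lambda_{\min}^{-1/2}\le1+\sqrt{T_*+2}$.

*Proof:* The first inequality follows from Theorem 1, and the last from $T_*\ge1$. It remains to construct the subtree. Put $T=T_*$, and write $p(v)$ and $k(v)$ for the parent and rank of $v$.

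*1) A finite tree.* Set $y_0=0$. Whenever a vehicle has a value $r<1$, give each of its children a minimizer of (4) for that child's rank. Stop at vehicles of value 1. By Lemma 2(2), every follower reached has

$$
J_v:=T(y_v-y_{p(v)})>0 .
$$

For such a follower, consider

$$
\psi(s)=T(s-y_{p(v)})^2+1-s^2+\sum_{c}\big[T(y_c-s)^2+F_{k(c)}(y_c)\big].
$$

The sum is over its children in the model tree, with $y_c=1$ if $y_v=1$. Applying (4) to the children and then to $v$ gives

$$
\psi(s)\ge T(s-y_{p(v)})^2+F_{k(v)}(s)\ge f_{k(v)}(y_{p(v)}),
$$

with equality throughout at $s=y_v$. So $y_v>0$ minimizes $\psi$ on $[0,1]$. Differentiation yields

$$
J_v=y_v+\sum_cJ_c\quad\text{if }y_v<1,\qquad\quad J_v\le1\quad\text{if }y_v=1. \tag{14}
$$

Along a path leading away from the leader, $J$ stays positive and falls at each step by at least the value of the first follower on the path. The depth is therefore bounded, and the tree is finite.

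*2) Fractional followers.* Put $\mu_v=1$ if $y_v<1$, and $\mu_v=J_v\in(0,1]$ if $y_v=1$. On our tree, (14) says that $T(\mathcal L+\mathcal P)y=\operatorname{diag}(\mu)\,y$. In particular $T\mathcal E(y)=\sum_v\mu_vy_v^2$. Unrolling (4), with $F_k(1)=0$, gives

$$
N=M_{m,\Omega}(T)=T\mathcal E(y)+\sum_v(1-y_v^2)=\sum_v\mu_v .
$$

Since $y$ is positive on the followers, every vector $z$ satisfies the ground-state identity

$$
T\mathcal E(z)-\sum_v\mu_vz_v^2=T\sum_{\{u,v\}}y_uy_v\Big(\frac{z_u}{y_u}-\frac{z_v}{y_v}\Big)^2\ge0, \tag{15}
$$

where the last sum is over links between followers.

*3) Rounding.* List the followers in depth-first order $v_1,v_2,\dots$, and put

$$
\tilde\mu_{v_i}=\Big\lfloor\sum_{j\le i}\mu_{v_j}\Big\rfloor-\Big\lfloor\sum_{j<i}\mu_{v_j}\Big\rfloor\in\{0,1\}.
$$

Delete those with $\tilde\mu_v=0$. They have $\mu_v<1$, so they are leaves, and a tree with exactly $N$ followers remains. Let $\delta_v$ be the sum of $\tilde\mu-\mu$ over $v$ and its descendants. These vehicles form an interval of the list, so $|\delta_v|<1$.

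Take a vector $z$ on the remaining tree. Extend it by giving each deleted leaf the value of its parent, which leaves $\mathcal E(z)$ unchanged. Taking $\|z\|$ over the remaining followers, we obtain from (15) and the Cauchy–Schwarz inequality

$$
\begin{aligned}
\|z\|^2&=\sum_v\mu_vz_v^2+\sum_v\delta_v\big(z_v^2-z_{p(v)}^2\big)\\
&\le T\mathcal E(z)+\sum_{v\text{ remaining}}|z_v-z_{p(v)}|\big(2|z_v|+|z_v-z_{p(v)}|\big)\\
&\le(T+1)\mathcal E(z)+2\|z\|\sqrt{\mathcal E(z)} .
\end{aligned}
$$

Hence $\|z\|\le(1+\sqrt{T+2})\sqrt{\mathcal E(z)}$. By Lemma 5, this tree is admissible in (2). ∎

**Remark 2.** It is noted in [1] that a practical topology should let each vehicle react to its immediate neighbors. Adding links cannot lower $\lambda_{\min}$. By Lemma 5, the bounds (13) therefore remain valid when all links between consecutive followers are compulsory.

## IV. Scaling Trends for Large-scale Platoons

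### A. The Sharp Constants

For a continuous $u\ge0$ on $[0,1]$, let $(\mathcal Ju)(r)=\int_r^1\sqrt{8u(s)}\,ds$. Define

$$
\varphi_0(r)=\frac{1-r^2}2,\qquad C_k=(\mathcal J^k\varphi_0)(0),\qquad \nu_k=\frac{2^k}{2^k-1}.
$$

For example, $C_1=\pi/2$ and

$$
C_2=\int_0^1\sqrt{8\big(\arccos r-r\sqrt{1-r^2}\big)}\,dr\approx2.10 .
$$

**Lemma 6.** We have $C_k\to2$ as $k\to\infty$. If $T\ge1$ and $k\ge1$ vary so that $\varepsilon_k\to0$, then

$$
f_k(0)\sim g_k(0)\sim C_kT^{1/\nu_k}.
$$

*Proof:* The map $\mathcal J$ preserves order and sends $B(1-r)^p$ to

$$
\frac{\sqrt{8B}}{1+p/2}(1-r)^{1+p/2}.
$$

Iterate from any $B>0$ and $p\ge0$. Then $p_n\to2$ and $\log B_{n+1}=\frac12\log B_n+\frac12\log2+o(1)$, so $B_n\to2$. Consequently

$$
(\mathcal J^nu)(0)\to2\quad\text{uniformly over }\ \tfrac12(1-r)^2\le u\le9. \tag{16}
$$

Taking $u=\varphi_0$ gives $C_k\to2$. In particular, the $C_k$ are bounded away from zero.

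Put $u_0=\varphi_0$, and $u_j=f_j/(T\varepsilon_j)$ for $j\ge1$. By (7), these functions lie in the class in (16). If $\varepsilon_j\le1/2$, then

$$
W_j=2T\sum_{i=0}^{j-1}\varepsilon_iu_i=2T\varepsilon_j^2\big(u_{j-1}+\mathcal O(\varepsilon_j^2)\big).
$$

So (6) gives $\|u_j-\mathcal Ju_{j-1}\|_\infty=\mathcal O(\varepsilon_j)$, with absolute constants. We also have $\|\mathcal Ju-\mathcal Ju'\|_\infty\le\sqrt{8\|u-u'\|_\infty}$, and $\varepsilon_j\le\varepsilon_k$ for $j\le k$. Hence, for each fixed $n\le k$,

$$
\|u_k-\mathcal J^nu_{k-n}\|_\infty\to0 .
$$

By passing to subsequences, we may assume that $k$ is constant or tends to infinity. In the first case take $n=k$. In the second, take $n$ arbitrarily large and use (16). Both cases give $u_k(0)-C_k\to0$.

Finally, $T\varepsilon_k=T^{1/\nu_k}$, and $g_{k-1}(0)=\mathcal O(T\varepsilon_k^2)$ by (7). ∎

### B. Limited Number of Channels

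**Theorem 3.** Let $N\to\infty$ with $1\le\Omega\le m=o(N)$, and put $d=m-\log_2\log_2N$.

1. If $d\to-\infty$, in particular if $m$ is fixed, then
$$\Lambda(N,m,\Omega)\sim\Big(\frac{C_m}N\Big)^{2^m/(2^m-1)}.$$
2. If $d$ is bounded, then $N\Lambda(N,m,\Omega)$ stays between two positive constants.
3. If $d\to+\infty$, then
$$\Lambda(N,m,\Omega)\sim\frac{\min\{\Omega,d\}}N.$$

*Proof:* Write $T=T_*$. We have $T\ge N/m\to\infty$, so Theorem 2 gives $\Lambda\sim1/T$. Also $N\ge f_1(0)\ge\sqrt T/2$, so $T\le4N^2$.

Put $L=\log_2\log_2T$ and $d'=m-L$. The two bounds on $T$ give $|d'-d|\le2$ when $m\le\sqrt N$, and $d'\sim d$ when $m>\sqrt N$. Note that $\varepsilon_m=2^{-2^{-d'}}$.

The $\varepsilon_k$ with $k\le L$ sum to at most 1. Use (7) for these ranks and $f_k(0)\le T$ for the others. Together with $N\le\Omega T$, this gives

$$
N\le T\min\{\Omega,\ (d')_++10\}. \tag{17}
$$

1) Here $\varepsilon_m\to0$. Since $f_m(0)\le N\le g_m(0)$, Lemma 6 gives $N\sim C_mT^{1/\nu_m}$. The claim follows because $1<\nu_m\le2$.

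2) Here $\varepsilon_m$ is bounded away from zero, and $N\ge T\varepsilon_m/2$ by (7). Combine this with (17).

3) By (8), every rank $k\ge L+1+\sqrt{d'}$ has $f_k(0)\ge T(1-2/\sqrt{d'})$. The sum (9) contains at least $\min\{\Omega,\ d'-1-\sqrt{d'}\}$ such ranks. With (17), this gives $N\sim T\min\{\Omega,d\}$. ∎

**Remark 3.** The bound $\lambda_{\min}\le\Omega/N$ led [1] to give priority to the leader's information. Theorem 3 shows when this is the limiting resource. In case 1, a single pin is asymptotically as good as $m$ pins, and the channels are better spent on relays among the followers. In case 3, the optimum is proportional to the number of pins up to about $m-\log_2\log_2N$ of them, and further pins bring no first-order gain.

### C. Limited Total Link Length

A length budget allows the designer to concentrate links on part of the road. For $\beta\ge1$, let $\Lambda_{\rm len}(N,\beta)$ be the largest $\lambda_{\min}$ among topologies of total link length at most $\beta N$, with no other restriction on loads or pins.

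**Theorem 4.** Fix $\beta\ge1$, and put $m=\lfloor\beta\rfloor$ and $\rho=m+1-\beta\in(0,1]$. As $N\to\infty$,

$$
\Lambda_{\rm len}(N,\beta)\sim\Big(\frac{C_m}{\rho N}\Big)^{2^m/(2^m-1)}.
$$

This value is asymptotically attained with one pin.

*Proof:* For the upper bound, take an admissible topology and put $T=1/\lambda_{\min}$. Let $n_k$ be the number of gaps of load at most $k$. Connectivity gives $n_0=0$.

Fix $k\ge1$. Merge the two vehicles at every gap of load above $k$, and discard loops. The result is a connected multigraph with $n_k$ followers and load at most $k$. Copying a vector from the merged vehicles to the original ones preserves $\mathcal E$ and does not reduce the norm. So, if $n_k>0$, the merged graph has minimum eigenvalue at least $1/T$. Theorem 1 now gives $n_k\le g_k(0)$.

The total length equals the sum of the loads. Hence $\beta N\ge\sum_{k=0}^m(N-n_k)$, and so

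$$
\rho N\le\sum_{k=1}^mg_k(0).
$$

This forces $T\to\infty$. By Lemma 6, the right side is asymptotic to $C_mT^{1/\nu_m}$, which proves the upper bound.

If $\rho=1$, the lower bound is Theorem 3 with $\Omega=1$. Otherwise fix an integer $q>(1-\rho)/\rho$. Let the last $\lceil\rho N\rceil+1$ followers form one block, and divide the others into $q$ nearly equal consecutive blocks. For large $N$, the last block is the largest.

Join the leader and the first vehicles of the blocks, in order, by a path of $q+1$ links. Inside each block, use the tree of Theorem 2 with $m$ channels, treating the first vehicle as its leader. Every load is at most $m+1$, and the last $\lceil\rho N\rceil$ loads are at most $m$. The total length is therefore at most $\beta N$.

Let $\lambda'$ be the least of the minimum eigenvalues of the blocks. By Theorem 3, $\lambda'\sim(C_m/(\rho N))^{\nu_m}$. Write a vector as $z=z'+z''$, where $z'$ is constant on each block and agrees with $z$ at the block's first vehicle. The Cauchy–Schwarz inequality along the path gives $\|z'\|^2\le(q+1)N\mathcal E(z)$. Also $\|z''\|^2\le\mathcal E(z)/\lambda'$. Thus

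$$
\lambda_{\min}^{-1/2}\le(\lambda')^{-1/2}+\sqrt{(q+1)N}.
$$

The last term is negligible because $\nu_m>1$. ∎

For example, a budget of $1.99N$ allows only the order $N^{-2}$ of the bidirectional string, whereas $2N$ allows the order $N^{-4/3}$.

### D. Smallest $\gamma$-gain

**Corollary 1.** Fix identical gains as in Lemma 1, and let $N\to\infty$.

1. For fixed $1\le\Omega\le m$, the smallest $\gamma$-gain among topologies with load at most $m$ and at most $\Omega$ pins is asymptotic to $K(N/C_m)^{3\nu_m/2}$.
2. Under the length budget of Theorem 4, it is asymptotic to $K(\rho N/C_m)^{3\nu_m/2}$.

*Proof:* By Theorems 3 and 4, $\lambda_{\min}\to0$ uniformly over the admissible topologies. Apply Lemma 1. ∎

**Table I.** Optimal orders for a fixed number of channels.

| Channels $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Largest $\lambda_{\min}$ | $N^{-2}$ | $N^{-4/3}$ | $N^{-8/7}$ | $N^{-16/15}$ |
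| Smallest $\gamma$ | $N^{3}$ | $N^{2}$ | $N^{12/7}$ | $N^{8/5}$ |

**Remark 4.** Suppose that the number of pins and the range of the links among followers are both bounded. This covers the $h$-neighbor topologies of [1] with fixed $h$ and $\Omega$, and any fixed number of directly pinned mini-platoons. A tent-shaped vector on the longest stretch without pins gives $\lambda_{\min}=\mathcal O(N^{-2})$. Under the assumptions of Lemma 1, $\gamma$ is then at least of order $N^3$. Nesting reduces this to order $N^2$ with two channels and one pin.

## V. Numerical Example

We illustrate the bounds for $N=10$, the size used for controller synthesis in [1], with $m=\Omega=2$.

Pin followers 1 and 7, and use the links

$$
\{1,2\},\ \{2,3\},\ \{3,4\},\ \{5,6\},\ \{6,7\},\ \{7,8\},\ \{7,9\},\ \{9,10\}.
$$

This is a subtree of the model tree, and it has load 2. Followers 1 to 4 form a string with minimum eigenvalue $2-2\cos(\pi/9)\approx0.1206$. On followers 5 to 10, the matrix $\mathcal L+\mathcal P$ maps $(64,56,41,47,56,64)$ to $(8,7,5,6,7,8)$. By the Collatz–Wielandt bound, the minimum eigenvalue of this block is at least $5/41>0.1219$. Hence $\lambda_{\min}\approx0.1206$.

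For comparison, [1] reports $0.0810$ for two equal mini-platoons, which also need two channels. It reports $0.0806$ for the 4-neighbor topology, which needs at least ten.

To bound every competitor, take $T=7.8$ and use trial values in (4). The successive values $0.36,\,0.67,\,0.89,\,1$ give $f_1(0)<3.862$. For rank 2, use $0.73$ at the first follower, $0.92$ at its two rank-1 children, $0.96$ at its rank-2 child, and 1 elsewhere. This gives $f_2(0)<6.123$. Thus $M_{2,2}(7.8)<10$, and Theorem 1 yields

$$
0.1206<\Lambda(10,2,2)<0.1283 .
$$

## VI. Conclusion

This paper studied undirected, unweighted platoon topologies in which a link occupies the road it spans. Under a load constraint, nested mini-platoons minimize $\lambda_{\min}^{-1/2}$ to within an additive 2. With a fixed number $m$ of channels, the optimal eigenvalue decays with exponent $2^m/(2^m-1)$, and about $\log_2\log_2N$ channels are needed to reach the order $1/N$. The same exponents form a staircase under a fixed length budget per follower. These results give a precise form to the mini-platoon proposal of [1], with the modification that the mini-platoon leaders should themselves form platoons.

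The analysis assumes perfect point-to-point links, and the statements about $\gamma$ assume fixed identical gains. It remains open how the optimal hierarchy changes when one transmission can serve several receivers, or when delay grows with link length.

## References

[1] Y. Zheng, S. E. Li, K. Li, and W. Ren, "Platooning of connected vehicles with undirected topologies: Robustness analysis and distributed H-infinity controller synthesis," arXiv:1611.01412, 2016.

[2] H. Hao and P. Barooah, "Decentralized control of large vehicular formations: Stability margin and sensitivity to external disturbances," arXiv:1108.1409, 2011.

[3] M. Pirani, E. Hashemi, J. W. Simpson-Porco, B. Fidan, and A. Khajepour, "A graph theoretic approach to the robustness of k-nearest neighbor vehicle platoons," arXiv:1607.01821, 2016.

[4] A. Menon and J. S. Baras, "Expander families as information patterns for distributed control of vehicle platoons," in *Proc. IFAC Workshop on Distributed Estimation and Control in Networked Systems*, 2012.

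[5] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," arXiv:1406.2271, 2014.

[6] T. Kolokolnikov, "Maximizing algebraic connectivity for certain families of graphs," arXiv:1412.6147, 2014.

[7] Z. Zhu, J. Li, Y. Ren, and J. Liu, "Maximizing algebraic connectivity with 2(n−2) edges: The large vertex number case," arXiv:2608.07360, 2026.

[8] O. Gerstel, A. Wool, and S. Zaks, "Optimal layouts on a chain ATM network," in *Proc. European Symposium on Algorithms*, 1995.

[9] Y. Dinitz, M. Feighelstein, and S. Zaks, "On optimal graphs embedded into paths and rings, with analysis using $\ell_1$-spheres," in *Proc. Graph-Theoretic Concepts in Computer Science*, 1997.

[10] Y. Dinitz, M. Elkin, and S. Solomon, "Shallow, low, and light trees, and tight lower bounds for Euclidean spanners," arXiv:0801.3581, 2008.

[11] L. Modica and S. Mortola, "Un esempio di Γ-convergenza," *Boll. Un. Mat. Ital. B*, vol. 14, pp. 285–299, 1977.

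[12] A. Nilli, "On the second eigenvalue of a graph," *Discrete Math.*, vol. 91, pp. 207–210, 1991.
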